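\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\Av}{\mathsf A}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=0pt}

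\title{Random Reshuffling with Momentum:\\ Accelerated Complexity Bounds and Their Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random reshuffling with momentum ($\RRM$) is known to find an $\eps$-stationary point of a nonconvex sum of $n$ smooth functions in $\cO(\eps^{-2}+n^{-1/2}\eps^{-3})$ epochs. We determine the best exponent that the method can attain when the average function has a Lipschitz Hessian. With constant parameters, no restarts, and an averaged output, the heavy-ball and Nesterov versions of $\RRM$ need $\cO(\eps^{-9/4}\log(1/\eps))$ epochs under random reshuffling and $\cO(\eps^{-9/4})$ epochs under any fixed order. For every $n\ge2$, we prove a lower bound $\Omega(\eps^{-9/4})$ that covers all constant parameters in the standard stability region, all data orders, and all averaging schemes. If the momentum parameter stays bounded away from one, the lower bound becomes $\Omega(\eps^{-3})$. We also establish the bound $\cO(\eps^{-7/4}+n^{-1/3}\eps^{-7/3})$, which improves the earlier one by a power of $\eps$ for every $n$. It extends to H\"older continuous Hessians, as do the fixed-order and lower bounds.
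\end{abstract}

\section{Introduction}
We consider the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
with smooth and possibly nonconvex components. A common way to solve \eqref{eq:problem} in machine learning is to pass through the data in a shuffled order $\pi^k$ in each epoch $k$, using the steps
\[
y_{i+1}=y_i-\alpha\nabla f_{\pi^k_i}\big(y_i+\lambda(y_i-y_{i-1})\big)+\beta(y_i-y_{i-1}),\qquad i=1,\dots,n,
\]
and to carry the last two points over to the next epoch. This is random reshuffling with momentum ($\RRM$). The choices $\lambda=0$ and $\lambda=\beta$ give heavy-ball and Nesterov momentum.

Qiu, Ma, and Milzarek \cite[Theorem 4.1 and Corollary 4.2]{QMM} proved that $\RRM$ reaches $\E\|\nabla f(x)\|\le\eps$ within
\begin{equation}\label{eq:old}
\cO\big((1-\beta^n)^{-1}[\eps^{-2}+n^{-1/2}\eps^{-3}]\big)
\end{equation}
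epochs. This bound is smallest at $\beta=0$. For full-gradient methods, in contrast, momentum improves the complexity once $\nabla^2f$ is Lipschitz continuous. We ask how much of this acceleration survives shuffling.

\subsection{Related work}
For $\beta=0$, the bound \eqref{eq:old} is due to Mishchenko et al.\ \cite{MKR} and Nguyen et al.\ \cite{Ngu}. The order $\eps^{-3}$ also appears for epoch-wise momentum \cite{SMG} and for shuffled Muon \cite{HPJ}. The recent survey \cite{Emm} lists it as the best nonconvex guarantee for random reshuffling and records no matching lower bound. For strongly convex problems, Li \cite{Li} obtains improved rates for random reshuffling from a Lipschitz Hessian of the average, and Shaw and Whalley \cite{SW} show that momentum can reduce the bias of shuffled methods.

With exact gradients and a Lipschitz Hessian, momentum methods with restarts or negative curvature steps need $\eps^{-7/4}$ iterations, up to logarithms \cite{CDHS,JNJ,LL}. This order is optimal \cite{Zhou}, and Marumo and Takeda \cite{MT} extend the upper bound to H\"older Hessians. Okamura et al.\ \cite{OMT} prove that the averaged trajectory of the heavy-ball differential equation needs time $\cO(\eps^{-7/4})$. Restart-free full-gradient algorithms are given in \cite{Her,US}. For SGD-type methods with independent samples, the corresponding order is $\eps^{-7/2}$ \cite{FLZ,CM}.

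The works closest to ours are \cite{QMM} and \cite{OMT}. From \cite{LL,MT,OMT} we take the idea of combining weak damping with an averaged output. We also use the exchange coupling of Nagaraj et al.\ \cite{NJN}. One of our hard instances is fitted to a prescribed trajectory, as in \cite{DS}, and rotates like the cycles in \cite{GTD}. Another is a discrete analogue of the Paul trap \cite{Paul}.

\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
Data order & Bound in \cite{QMM} & Upper bounds proved here & Lower bound (Thm.~\ref{thm:lower})\\
\midrule
random & $\eps^{-2}+n^{-1/2}\eps^{-3}$ & $\eps^{-9/4}\log(1/\eps)$ (Thm.~\ref{thm:sharp}) & $\eps^{-9/4}$\\
 & & $\eps^{-7/4}+n^{-1/3}\eps^{-7/3}$ (Cor.~\ref{cor:rates}) & \\
fixed & $\eps^{-3}$ & $\eps^{-9/4}$ (Cor.~\ref{cor:rates}) & $\eps^{-9/4}$\\
arbitrary & $\eps^{-3}$ & $\eps^{-11/4}$ (Cor.~\ref{cor:rates}) & $\eps^{-9/4}$\\
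\bottomrule
\end{tabular}
\caption{Epochs needed by $\RRM$. The last two columns assume that $\nabla^2f$ is Lipschitz continuous and allow averaged outputs. The lower bound is for fixed $n\ge2$.}
\label{tab}
\end{table}

\subsection{Contributions}
We leave the iteration unchanged and, like \cite{QMM}, assume neither bounded gradients nor bounded variance. The accelerated rates use one additional assumption, which concerns the Hessian of $f$ only. They hold for averages of the iterates, with parameters tuned to $\eps$. Table~\ref{tab} gives an overview.

\smallskip\noindent\emph{Iteration Complexity.} The analysis in \cite{QMM} requires $L\alpha\le(1-\beta)^2/4$, where $L$ is the smoothness constant. Under the same assumptions on the problem, Theorem~\ref{thm:main} treats step sizes with $L\alpha\ge(1-\beta)^2$. It yields accelerated rates for every H\"older exponent of $\nabla^2f$.

\smallskip\noindent\emph{The Sharp Exponent.} Under random reshuffling, the energy argument behind Theorem~\ref{thm:main} stops at $\eps^{-7/3}$. We reach $\eps^{-9/4}\log(1/\eps)$ by switching between the energy of the iterates and the energy of a filtered trajectory.

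\smallskip\noindent\emph{Lower Bounds.} No stable constant parameters improve the exponent $9/4$. Even with a Lipschitz Hessian and averaging, the step sizes in \cite{QMM} need $\Omega(\eps^{-5/2})$ epochs, and a fixed $\beta$ needs $\Omega(\eps^{-3})$ epochs. The additional assumption alone therefore does not explain the gain.

\subsection{Notations}
We write $[q]=\{1,\dots,q\}$ and use Euclidean and operator norms. The symbol $\E_k$ denotes expectation given $\mathcal F_k=\sigma(\pi^1,\dots,\pi^{k-1})$. The relations $a\lesssim b$ and $v=\cO(b)$ mean $a\le Cb$ and $\|v\|\le Cb$. In statements and proofs, $C$ is universal unless we say otherwise. The universal constant $c_0\in(0,\frac12]$ is chosen small enough for the finitely many absorption steps in Appendices~\ref{app:key} and~\ref{app:descent}.

\section{Algorithm and assumptions}
Let $b$ be the batch size, $m=n/b\in\mathbb N$, and $\cG_i^k=\frac1b\sum_{j=(i-1)b+1}^{ib}\nabla f_{\pi_j^k}$. Fix $\alpha>0$, $\beta\in[0,1)$, $\lambda\in[0,\frac\beta{1-\beta}]$, and $\tilde x^1=x^1$. Epoch $k$ of $\RRM$ starts from $y_0^k=\tilde x^k$, $y_1^k=x^k$, computes
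\[
\hat y_i^k=y_i^k+\lambda(y_i^k-y_{i-1}^k),\qquad d_i^k=\cG_i^k(\hat y_i^k),\qquad y_{i+1}^k=y_i^k-\alpha d_i^k+\beta(y_i^k-y_{i-1}^k)
\]
for $i\in[m]$, and returns $\tilde x^{k+1}=y_m^k$ and $x^{k+1}=y^k_{m+1}$.

\begin{assumption}
Condition \textup{(A.a)} holds throughout. The others are imposed where stated.
\begin{itemize}[leftmargin=9ex,itemsep=0pt]
\item[\textup{(A.a)}] Every $\nabla f_i$ is $L$-Lipschitz, $f_i\ge\bar f$ for all $i$, and $f(x^1)-\bar f\le\Delta$.
\item[\textup{(A.b)}] For some $\nu\in(0,1]$ and $\rho>0$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|^\nu$ for all $x,y$.
\item[\textup{(S.a)}] The order is fixed: $\pi^k=\pi^1$ for all $k$.
\item[\textup{(S.b)}] The permutations $\pi^k$ are independent and uniformly distributed.
\end{itemize}
\end{assumption}

We describe $(\alpha,\beta)$ through
\[
h:=m\sqrt{L\alpha},\qquad \gamma:=\frac{1-\beta}{\sqrt{L\alpha}},\qquad \theta:=\gamma h=m(1-\beta),\qquad N:=\lceil1/\theta\rceil .
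\]
In mechanical terms, $h$ is the duration of an epoch, $\gamma$ is the damping, and $N$ is the number of epochs over which momentum persists. Everywhere except in Section~\ref{sec:lower}, we assume
\begin{equation}\label{eq:regime}
\lambda\in[0,1],\qquad\gamma\le1,\qquad h\le c_0.
\end{equation}

Replacing $f_i$ by $\Delta^{-1}[f_i(\sqrt{\Delta/L}\,\cdot)-\bar f]$ and $\alpha$ by $L\alpha$ preserves $h$ and $\gamma$, and turns an accuracy $\eps$ into $\heps:=\eps/\sqrt{L\Delta}$. In all proofs and auxiliary results we therefore take $L=\Delta=1$ and $\bar f=0$. We put $\kappa:=1-\beta$, $\phi_j:=\nabla f_j-\nabla f$, and $\Phi_i^k:=\cG_i^k-\nabla f$. The maps $\phi_j$ and $\Phi^k_i$ are $2$-Lipschitz, and
\begin{equation}\label{eq:basic}
\|\nabla f\|^2+\frac1n\sum_{j=1}^n\|\phi_j\|^2=\frac1n\sum_{j=1}^n\|\nabla f_j\|^2\le2f,\qquad\sum_{i=1}^m\Phi_i^k=0 .
\end{equation}

\section{Challenges and basic properties}
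\subsection{Challenges and motivation}\label{sec:challenges}
The discussion in this subsection is informal. For $\nu=1$, acceleration calls for $\gamma\approx\eps^{1/4}$. The energy then decreases only at the rate $\eps^{7/4}$ per unit time, and three effects compete with this decrease.
\begin{itemize}[itemsep=0pt]
\item \emph{Long memory.} The proxy iterate $(x^k-\beta\tilde x^k)/(1-\beta)$ of \cite{QMM} is now far from the points where gradients are evaluated. We keep the position $x^k$ and correct the velocity instead.
\item \emph{Bias.} Motion within an epoch changes the mean gradient by $\cO(h^2)$. For fixed $n$, this suggests $h\approx\eps^{1/2}$ and hence $\eps^{-9/4}$ epochs.
\item \emph{Heating.} Each new permutation displaces the iterate by $\cO(h^2)$, which adds energy at the rate $h^3$. For $h\approx\eps^{1/2}$, this exceeds $\eps^{7/4}$. We have to show that the excess stays in fast oscillations, which averaging removes.
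\end{itemize}

\subsection{Proxy velocities, Lyapunov sequences, and descent-type properties}
Let $g^k:=\nabla f(x^k)$. From one epoch to the next, $\RRM$ is a perturbed heavy-ball method.

\begin{lemma}[Epoch recursion]\label{lem:epoch}
There are vectors $w^k,\xi^k,e^k$ such that, for all $k\ge1$,
\begin{equation}\label{eq:rec}
x^{k+1}=x^k+hw^{k+1}+\xi^k,\qquad w^{k+1}=(1-\theta)w^k-h(g^k+e^k)-\gamma\xi^k .
\end{equation}
With $X_k:=\|w^k\|^2+\|g^k\|^2$, they satisfy $\|w^1\|\lesssim h$ and
\begin{equation}\label{eq:err}
\|\xi^k\|\lesssim h^2\sqrt{f(x^k)},\qquad\|e^k\|+\max_{i\in[m]}\|\hat y_i^k-x^k\|\lesssim h\sqrt{X_k}+h^2\sqrt{f(x^k)} .
\end{equation}
Under \textup{(S.a)}, we can take $\xi^k=0$ for all $k$. Under \textup{(S.b)}, $\xi^k$ and $w^{k+1}$ are $\mathcal F_{k+1}$-measurable and $\E_k\xi^k=0$.
\end{lemma}

The proof is in Appendix~\ref{app:key}. Besides the proxy velocity $w^k$, we use the actual velocity $v^k:=(x^k-\tilde x^k)/\sqrt\alpha$ and the quantity $U_k:=\|v^k\|+h\|g^k\|$.

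\begin{definition}[Lyapunov sequences]
We set
\[
\cR_k:=f(x^k)+\tfrac12\|w^k\|^2+\tfrac\gamma4\ip{g^k}{w^k},\qquad\mathcal E_k:=f(x^k)+\tfrac12\|v^k\|^2 .
\]
\end{definition}
By \eqref{eq:basic}, we have $\cR_k\ge\frac34[f(x^k)+\frac12\|w^k\|^2]$.

\begin{proposition}[Approximate descent]\label{prop:descent}\
\begin{enumerate}
\item If $h\le c_0\gamma$, then
\[
\cR_{k+1}\le\cR_k-\tfrac\theta{16}X_k+C\big[\theta^{-1}h^6f(x^k)+\|\xi^k\|^2\big]+M_k,
\]
where $M_k:=\ip{(1-\frac{\gamma^2}4)g^k-\gamma w^k}{\xi^k}+\frac\gamma4\ip{\nabla f(x^k+\xi^k)-g^k}{w^k}$.
\item If \textup{(S.b)} holds and $h\le c_0m\gamma$, then $\E_k\mathcal E_{k+1}\le\mathcal E_k-\frac\theta{256}U_k^2+Cn^{-1}h^4f(x^k)$.
\end{enumerate}
\end{proposition}
Both parts are proved in Appendix~\ref{app:descent}.

\section{Iteration complexity}
We measure stationarity over windows of $N$ epochs. Define
\[
(\bar x^k,\ \bar g^k,\ \cV_k):=\frac1{mN}\sum_{l=k}^{k+N-1}\sum_{i=1}^m\big(\hat y_i^l,\ \nabla f(\hat y_i^l),\ \|\hat y_i^l-x^k\|^2\big).
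\]
The next theorem does not use (A.b).

\begin{theorem}[Complexity bounds]\label{thm:main}
Let \textup{(A.a)} and \eqref{eq:regime} hold and let $T\ge N$. Suppose that one of the following is true:
\begin{enumerate}
\item The permutations are arbitrary, $h\le c_0\gamma$, and $h^3T\le\gamma$.
\item Condition \textup{(S.a)} holds, $h\le c_0\gamma$, and $h^5T\le\gamma$.
\item Condition \textup{(S.b)} holds, $h\le c_0m\gamma$, and $h^4T\le n$.
\end{enumerate}
Then
\[
\frac1T\sum_{k=1}^T\E\big[\|\bar g^k\|^2+\gamma^4L^2\cV_k\big]\lesssim\frac{\gamma L\Delta}{hT}=\frac{(1-\beta)\Delta}{m\alpha T}.
\]
In cases \textup{(a)} and \textup{(b)}, the bound holds without the expectation.
\end{theorem}

\begin{proof}
Sums over $k$ run up to $T$, and unrestricted sums over $l$ run up to $2T$. Each epoch belongs to at most $N\le2/\theta$ windows. Let $D_k:=\max_{k\le l\le k+N}\E\|x^l-x^k\|^2$. Since $\gamma/h=\gamma^2/\theta$, it suffices to prove
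\begin{equation}\label{eq:goal}
\sum\nolimits_k\E\|\bar g^k\|^2\lesssim\gamma^2/\theta,\qquad\sum\nolimits_k\E\cV_k\lesssim1/(\gamma^2\theta).
\end{equation}

\emph{Cases} (a) \emph{and} (b). Fix the permutations. We have $|M_k|\le\frac\theta{32}X_k+C\|\xi^k\|^2/\theta$, and $\xi^k=0$ in case (b). Thus Proposition~\ref{prop:descent}(a) gives $\cR_{k+1}\le(1+C/T)\cR_k-\frac\theta{32}X_k$. It follows that $f(x^l)+X_l\lesssim1$ for $l\le2T+1$, that $\sum_lX_l\lesssim1/\theta$, and that $\sum_l\|\xi^l\|^2\lesssim\theta$. By \eqref{eq:rec} and \eqref{eq:err},
\begin{gather*}
\sum\nolimits_kD_k\le N^2\sum\nolimits_l\|x^{l+1}-x^l\|^2\lesssim\theta^{-2}(h^2/\theta+\theta)\lesssim1/(\gamma^2\theta),\\
\sum\nolimits_l\big(\|e^l\|^2+\max\nolimits_i\|\hat y_i^l-x^l\|^2\big)\lesssim h^2/\theta+Th^4\lesssim\gamma^2/\theta .
\end{gather*}
This proves the second bound in \eqref{eq:goal}. Summing \eqref{eq:rec} over a window gives
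\[
h\sum_{l=k}^{k+N-1}(g^l+e^l)=(1-\theta)(w^k-w^{k+N})-\gamma(x^{k+N}-x^k).
\]
As $1/(Nh)\le\gamma$ and $\|\nabla f(\hat y_i^l)-g^l\|\le\|\hat y_i^l-x^l\|$, the first bound follows too.

\emph{Case} (c). Put $\delta_l:=h^2(\sqrt{f(x^l)}+hU_l)/\sqrt n$ and note that $h^2/n\le\theta$. Proposition~\ref{prop:descent}(b) yields $\E f(x^l)\lesssim1$ and $\sum_l\E U_l^2\lesssim1/\theta$, and hence $\sum_l\E\delta_l^2\lesssim1$. Let $s^l:=\sqrt\alpha\sum_i\Phi_i^l(\hat y_i^l)$. Lemma~\ref{lem:one} provides the following bounds, conditionally on $\mathcal F_l$:
\begin{itemize}[itemsep=0pt]
\item $x^{l+1}-x^l$ has mean $\cO(hU_l+h^2\delta_l)$ and variance $\cO(\delta_l^2)$;
\item $s^l$ has mean $\cO(h\delta_l/\sqrt n)$ and variance $\cO(h^2\delta_l^2+h^4U_l^2/n)$;
\item $\E_l\|\hat y_i^l-x^l\|^2\lesssim h^2U_l^2+\delta_l^2$.
\end{itemize}
Splitting the sums over a window into conditional means and martingale differences, we get
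\begin{gather*}
\sum\nolimits_kD_k\lesssim N\sum\nolimits_l\E\big[N(h^2U_l^2+h^4\delta_l^2)+\delta_l^2\big]\lesssim1/(\gamma^2\theta),\\
\sum\nolimits_k\E\Big\|\sum_{l=k}^{k+N-1}s^l\Big\|^2\lesssim N\sum\nolimits_l\E\Big[\frac{Nh^2\delta_l^2}n+h^2\delta_l^2+\frac{h^4U_l^2}n\Big]\lesssim1/\theta .
\end{gather*}
Finally, summing the update of $\RRM$ over a window gives
\[
Nh\,\bar g^k=\beta(v^k-v^{k+N})-\gamma(x^{k+N}-x^k)-\sum_{l=k}^{k+N-1}s^l .
\]
Together, these estimates imply \eqref{eq:goal}.
\end{proof}

Under (A.b), we associate with $\eps>0$ the quantities
\[
r:=\Big(\frac\eps\rho\Big)^{\frac1{1+\nu}},\qquad\gamma_\eps:=\sqrt{\frac\eps{Lr}},\qquad K:=\frac{\gamma_\eps}{\heps^2}=\Delta\sqrt L\,\rho^{\frac1{2+2\nu}}\eps^{-\frac{4+3\nu}{2+2\nu}} .
\]
Here $K$ is the order of the full-gradient complexity in \cite{MT}. All sufficiently small $\eps$ satisfy
\begin{equation}\label{eq:small}
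\eps/L\le r\le\sqrt{\Delta/L},\qquad\text{or equivalently}\qquad\heps\le\gamma_\eps^2\le1 .
\end{equation}

\begin{corollary}[Accelerated rates]\label{cor:rates}
Assume \textup{(A.a)}, \textup{(A.b)}, and \eqref{eq:small}. Let $\lambda\in[0,1]$, $\gamma=\gamma_\eps$, and $T=\lceil K/h\rceil$. Then $2T$ epochs of $\RRM$ give $\frac1T\sum_{k=1}^T\E\|\nabla f(\bar x^k)\|\lesssim\eps$ in each of the following cases.
\begin{enumerate}
\item The permutations are arbitrary and $h=c_0\heps$. Here $T\lesssim K\heps^{-1}$.
\item Condition \textup{(S.a)} holds and $h=c_0\heps^{1/2}$. Here $T\lesssim K\heps^{-1/2}$.
\item Condition \textup{(S.b)} holds and $h=c_0\min\{1,(n/K)^{1/3},m\gamma\}$. Here
\[
T\lesssim K+n^{-1/3}K^{4/3}+m^{-1}\heps^{-2},
\]
and the last term can be dropped if $b\le n^{2/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:small}, $\gamma K\ge\gamma^3K\ge1$, and so $N\le T\le2K/h$. Substitution verifies the remaining conditions of Theorem~\ref{thm:main}. The averages of $\E\|\bar g^k\|^2$ and $\E\cV_k$ are therefore $\cO(\eps^2)$ and $\cO(r^2)$. Lemma~\ref{lem:jensen} gives
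\[
\|\nabla f(\bar x^k)\|\le\|\bar g^k\|+\eps(\cV_k/r^2)^{(1+\nu)/2}\le\|\bar g^k\|+\eps(1+\cV_k/r^2),
\]
which proves the estimate. If $b\le n^{2/3}$, then $m\gamma\ge n^{1/3}\gamma\ge(n/K)^{1/3}$.
\end{proof}

\begin{remark}[Comparison with earlier bounds]\
\begin{itemize}[itemsep=0pt]
\item For $\nu=b=1$, part \textup{(c)} costs $\cO(n\eps^{-7/4}+n^{2/3}\eps^{-7/3})$ component gradients. Since $n^{2/3}\eps^{-8/3}\le n\eps^{-2}+\sqrt n\,\eps^{-3}$, this improves \eqref{eq:old} by a factor of order at least $\eps^{-1/4}$ for every $n$.
\item For $\eps^{-1}\ll n\ll\eps^{-7/4}$, this cost is below both the order $n\eps^{-2}$ of gradient descent and the order $\eps^{-7/2}$ in \cite{FLZ,CM}. The bound \eqref{eq:old} never improves on gradient descent. Methods with restarts or variance reduction can be faster still \cite{LL,SPIDER}.
\item Without \textup{(A.b)}, take $\gamma=1$ and use $\|\nabla f(x^k)\|\le\|\bar g^k\|+L\sqrt{\cV_k}$. Theorem~\ref{thm:main} then bounds $\min_k\E\|\nabla f(x^k)\|^2$ by $\cO(L\Delta/(hT))$. The values $h=c_0T^{-1/3}$ in \textup{(a)} and $h=c_0\min\{1,(n/T)^{1/4}\}$ in \textup{(c)} show that the theorem also implies the optimized rates of \cite{QMM}.
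\end{itemize}
\end{remark}

\section{The sharp exponent under random reshuffling}\label{sec:sharp}
For $\nu=1$ and fixed $n$, Corollary~\ref{cor:rates} gives $\eps^{-9/4}$ for a fixed order, but only $\eps^{-7/3}$ for random orders. We now close this gap up to a logarithm. In this section and in Appendix~\ref{app:calm}, constants may depend on $\rho\sqrt\Delta/L^{3/2}$, but on nothing else.

\begin{theorem}[Sharp complexity bound]\label{thm:sharp}
Assume \textup{(A.a)}, \textup{(S.b)}, and \textup{(A.b)} with $\nu=1$. Let $\lambda\in[0,1]$, let $\heps$ be sufficiently small, and set
\[
\Lambda=\log(1/\heps),\quad\gamma=\heps^{1/4},\quad h=\heps^{1/2}/\Lambda,\quad\omega=(\heps/\Lambda)^{2/3},\quad T=\lceil\Lambda\heps^{-9/4}\rceil .
\]
Run $\RRM$ for $2T$ epochs and define
\[
u^1=x^1,\qquad u^k=(1-\omega)u^{k-1}+\omega x^k,\qquad\bar u^k=\frac1N\sum_{l=k}^{k+N-1}u^l .
\]
With probability at least $1-\heps$, at least $9T/10$ of the indices $k\in[T]$ satisfy $\|\nabla f(\bar u^k)\|\le C\eps$.
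\end{theorem}

An index $k$ can be drawn in advance, so computing the output takes two additional vectors.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Put $S:=h/\omega$, $P:=\gamma^5$, and $W:=\lceil\Lambda/\theta\rceil$. For small $\eps$,
\begin{equation}\label{eq:scales}
S^3=\frac1{\gamma^2\Lambda},\quad\omega^3=\frac{\gamma^8}{\Lambda^2},\quad\frac\omega\theta=\frac1{S\gamma}\ge\gamma^{-1/3},\quad h^4W\lesssim\frac P{\Lambda^2},\quad1\le\theta\gamma^6T\le2 .
\end{equation}
We extend \eqref{eq:rec} to all integers $k$. For $k\le1$, reset $x^k=x^1$, $w^k=0$, and $\xi^{k-1}=0$, and define $e^k=\cO(1)$ by \eqref{eq:rec}. For a sequence $a$, let $\Av_k[a]:=\omega\sum_{j\ge0}(1-\omega)^ja^{k-j}$, so that $u^k=\Av_k[x]$. Define the filtered velocity and energy by
\[
p^k:=\frac{u^k-u^{k-1}}h,\qquad\cH_k:=f(u^k)+\tfrac12\|p^k\|^2,\qquad\text{and let}\quad Q_k:=\Av_k[\|p\|^2].
\]
Eliminating $w$ from \eqref{eq:rec} gives
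\begin{equation}\label{eq:second}
x^{k+1}-x^k=(1-\theta)(x^k-x^{k-1}+\xi^k-\xi^{k-1})-h^2(g^k+e^k).
\end{equation}
We apply $\Av_k$ and use $\Av_k[\xi]-\Av_{k-1}[\xi]=\omega(\xi^k-\Av_{k-1}[\xi])$ to obtain
\begin{equation}\label{eq:filt}
p^{k+1}=(1-\theta)(p^k+\xi^k/S)-h(\nabla f(u^k)+\zeta^k),
\end{equation}
where $\zeta^k:=\Av_k[g]-\nabla f(u^k)+\Av_k[e]+(1-\theta)\omega h^{-2}\Av_{k-1}[\xi]$.

Let $k_*$ be the first $k\ge2$ with $\cR_k>3$ or $k=2T+1$. By Lemma~\ref{lem:epoch}, one epoch changes $\cR_k$ by $\cO(h)$ as long as $\cR_k\le3$. Hence $\cR_2\le\frac32$ and
\begin{equation}\label{eq:stopped}
X_k\lesssim1,\quad\|\xi^k\|\lesssim h^2\quad(k\le k_*),\qquad\|e^k\|\lesssim h\sqrt{X_k}+h^2\quad(2\le k\le k_*).
\end{equation}
Divide the integers in $[2,k_*)$ into consecutive \emph{blocks} of length $W$ and a shorter remainder. A block $I$ is \emph{hot} if $\theta\sum_{k\in I}X_k\ge P$. It is \emph{calm} if it has a predecessor and neither of the two is hot. The following lemma is proved in Appendix~\ref{app:calm}.

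\begin{lemma}[Two descent estimates]\label{lem:calm}
With probability at least $1-\eps$, the following statements hold simultaneously.
\begin{enumerate}
\item For $2\le k\le l\le k_*$, we have $\cR_l\le\cR_k-\frac\theta{32}\sum_{j=k}^{l-1}X_j+Ch^4(l-k+W)$.
\item If $[k,l)$ is covered by calm blocks, then $\|\zeta^j\|^2\lesssim\gamma^2(Q_j+\gamma^6)/\Lambda$ for $j\in[k,l)$, and
\[
\sum_{j=k}^{l-1}Q_j\le\sum_{j=k}^{l-1}\|p^j\|^2+\frac{CP}\theta,\qquad\cH_l\le\cH_k-\frac\theta4\sum_{j=k}^{l-1}\|p^j\|^2+\frac C\Lambda\big[\theta\gamma^6(l-k)+P\big].
\]
\item Each calm block contains indices $k',k''$ with $\cH_{k'}\le\cR_{k'}+CP/\Lambda$ and $\cR_{k''}\le\cH_{k''}+CP/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We work on the event of Lemma~\ref{lem:calm}. We follow $\cH_k$ through calm stretches and $\cR_k$ elsewhere. Each switch costs $\cO(P/\Lambda)$, while each hot block contributes a decrease of $P/32$.

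\emph{Step 1: Decomposition of the epochs.} Let $J$ be the number of hot blocks. At most $2J+1$ blocks are not calm, and the calm ones form at most $J+1$ maximal runs. In each run of at least two blocks, choose $k'$ in the first block and $k''$ in the last block as in part (c). Let $\cI$ be the union of the intervals $[k',k'')$. Its complement in $[2,k_*)$ consists of at most $J+2$ intervals, has at most $4(J+1)W$ elements, and contains all hot blocks.

\emph{Step 2: Combined descent.} Apply part (b) on $\cI$, part (a) on its complement, and part (c) at the endpoints. By \eqref{eq:scales}, the sum of these inequalities gives
\[
\cR_{k_*}+\frac{JP}{32}+\frac\theta4\sum_{k\in\cI}\|p^k\|^2\le\frac32+\frac C\Lambda(1+JP).
\]
For small $\eps$, this implies $\cR_{k_*}\le2$, and thus $k_*=2T+1$. Together with part (b), it also implies
\begin{equation}\label{eq:budget}
JP\lesssim1,\qquad\sum_{k\in\cI}(\|p^k\|^2+Q_k)\lesssim1/\theta\le\gamma^6T .
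\end{equation}

\emph{Step 3: Stationarity of the averages.} Call $k\in[T]$ good if $[k,k+N]\subset\cI$. The number of other indices is $\cO((J+1)W)=\cO(\gamma\Lambda T)$, which is at most $T/20$ for small $\eps$. Let $k$ be good. Summing \eqref{eq:filt} over $l\in[k,k+N)$ gives
\[
h\sum_l\nabla f(u^l)=(1-\theta)(p^k-p^{k+N})-\theta\sum_lp^{l+1}-h\sum_l\zeta^l+\frac{1-\theta}S\sum_l\xi^l .
\]
We have $\xi^l=\Av_{l-1}[\xi]+(\Av_l[\xi]-\Av_{l-1}[\xi])/\omega$ and $\omega N\ge1$. The event constructed in Appendix~\ref{app:calm} includes the bound $\|\Av_l[\xi]\|^2\lesssim\Lambda\omega h^4$. Hence
\[
(NhS)^{-1}\Big\|\sum_l\xi^l\Big\|\lesssim\sqrt{\Lambda\omega^3}\le\gamma^4 .
\]
Moreover, $\|u^l-u^k\|^2\le Nh^2\sum_{j=k}^{k+N}\|p^j\|^2$. Lemma~\ref{lem:jensen}, the bound on $\zeta^l$, and $\gamma t\le\gamma^4+t^2/\gamma^2$ now yield
\[
\|\nabla f(\bar u^k)\|\lesssim\gamma^4+\frac1{\gamma^2}\Big[\|p^k\|^2+\|p^{k+N}\|^2+\frac1N\sum_{l=k}^{k+N}(\|p^l\|^2+Q_l)\Big].
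\]
By \eqref{eq:budget}, the sum over all good $k$ is $\cO(\gamma^4T)=\cO(\eps T)$. For a suitable $C$, at most $T/20$ good indices can therefore violate $\|\nabla f(\bar u^k)\|\le C\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now drop \eqref{eq:regime} and consider all parameters with
\begin{equation}\label{eq:stable}
\beta\in[0,1),\qquad\lambda\in[0,\tfrac\beta{1-\beta}],\qquad0<(1+\lambda)L\alpha\le2(1-\beta).
\end{equation}
For $\lambda=0$, this contains the standard stability region of the nonconvex heavy-ball method \cite{Ochs}. It also contains the parameters used above and all constant parameters admitted in \cite[Theorem 4.1]{QMM}.

\begin{theorem}[Lower complexity bound]\label{thm:lower}
Let $n\ge2$ and $b=1$. There is $c=c(n)>0$ with the following property. For all $L,\Delta,\rho,\nu,\eps$ satisfying \eqref{eq:small} and all parameters satisfying \eqref{eq:stable}, there is an instance of \textup{(A.a)} and \textup{(A.b)} with $d\le4$ such that, for every sequence of permutations, $\|\nabla f\|\ge c\eps$ on the convex hull of all points $y_i^k,\hat y_i^k$ with
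\[
k\le c\max\big\{K\heps^{-1/2},\ \gamma\heps^{-5/2},\ (1-\beta)\heps^{-3}\big\}.
\]
\end{theorem}

\begin{remark}
For fixed $n$, the first term matches Corollary~\ref{cor:rates}\textup{(b)} in $\eps,L,\Delta,\rho$ for every $\nu$. For $\nu=1$, it matches the dependence on $\eps$ in Theorem~\ref{thm:sharp} up to the factor $\Lambda$. The step sizes in \cite{QMM} have $\gamma\ge2$, so the second term applies to them. The third term shows that the exponent $3$ in \eqref{eq:old} is sharp for each fixed $\beta$.
\end{remark}

\begin{proof}
After normalization, $\eps\le r\le1$. Fix a smooth $\psi:\R\to[-2,2]$ with bounded derivatives and $\psi(t)=t$ on $[-1,1]$. We choose $\ell>0$ and then $a\in(0,\ell^3]$ sufficiently small, depending only on $n$. Each instance below has $x^1=0$ and $1$-smooth components with $|f_i|\le\frac12$. Each also satisfies $\|\nabla^2f\|\lesssim a\eps/r$ and $\|\nabla^3f\|\lesssim a\eps/r^2$. For small $a$, this gives
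\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le\frac\eps r\min\Big\{1,\frac{\|x-y\|}r\Big\}\le\rho\|x-y\|^\nu .
\]
Thus (A.a) holds with $\bar f=-\frac12$, and (A.b) holds as well. We use the variables
\[
q=\tfrac\beta\kappa(y_i-y_{i-1}),\qquad z=y_i+q .
\]
Then $\hat y_i=z-\chi q$, where $\chi\in[0,1]$ satisfies $1-\chi\beta=(1+\lambda)\kappa$. One step maps $(z,q)$ to $(z-\frac\alpha\kappa d_i,\ \beta(q-\frac\alpha\kappa d_i))$.

\emph{Case 1: Large steps, $\alpha\ge\eps$.} Let $f_{1,2}=a\eps\psi\pm\frac\ell2\psi^2$ and $f_i=a\eps\psi$ for $i\ge3$. On $[-1,1]$ we have $f'=a\eps$. We show that the method never leaves this interval. Constants in this case may depend on $n$. Put $\mu=\ell\alpha/\kappa$ and $\vartheta=1-\frac1{2n}$, and note that $(1+\lambda)\mu\le2\ell$. We claim that every epoch preserves the region
\[
|z|\le\tfrac12,\qquad|q|\le\tfrac12\vartheta\mu .
\]
During an epoch that starts there, $|z|\le\frac12+\cO(\mu)$ and $q=\cO(\mu)$. All points then lie in $[-1,1]$, and the epoch map is affine. Its constant term is $\cO(a\eps\alpha/\kappa)=\cO(\ell\kappa\mu^2)$.

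In the linear part, only the steps $i_1<i_2$ that use $f_1$ or $f_2$ have nonzero gradients. Write these as $\ell\eta_1$ and $\ell\eta_2$, where $\eta_1=\varsigma\hat y_{i_1}$, $\eta_2=-\varsigma\hat y_{i_2}$, and $\varsigma=\pm1$. Let $j=i_2-i_1$, $\tilde q=\beta^{i_1-1}q$, and $\kappa'=1-\chi\beta^j$. Then $\kappa\le1-\beta^j\le\kappa'\le n(1+\lambda)\kappa$ and
\[
D:=\eta_1+\eta_2=\kappa'\mu(z-\chi\tilde q)-\varsigma\chi(1-\beta^j)\tilde q .
\]
Hence $|D-\kappa'\mu z|\le\frac12\vartheta(1+\mu)\kappa'\mu$ and $D=\cO(\ell\kappa)$. The linear part maps $(z,q)$ to
\[
\Big(z-\mu D,\ \ \beta^nq+\mu\beta^{n-i_2+1}\big[(1-\beta^j)\eta_1-D\big]\Big).
\]
We have $|\eta_1|\le\frac12+\cO(\ell)$ and $\beta(1-\beta^j)\le\beta-\beta^n\le(1-\frac1n)(1-\beta^n)$. Including the constant term, the new values satisfy
\begin{align*}
|z^+|&\le\tfrac12-\tfrac12\kappa'\mu^2[1-\vartheta(1+\mu)]+\cO(\ell\kappa\mu^2),\\
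|q^+|&\le\tfrac12\vartheta\mu\beta^n+\tfrac12\mu(1-\beta^n)\big[1-\tfrac1n+\cO(\ell)\big].
\end{align*}
For small $\ell$, this proves the claim.

\emph{Case 2: Small steps and strong damping, $\alpha<\eps$ and $\gamma\ge\sqrt a\gamma_\eps$.} Let $f_i(x)=-a\psi(\eps x)$ for all $i$, so that $f'=-a\eps$ on $[0,1/\eps]$. While $z$ is in this interval, it grows by $a\alpha\eps/\kappa$ per step, and $0\le y_i\le\hat y_i\le z$. Leaving the interval takes at least $\kappa/(a\alpha\eps^2)$ steps. The assertion follows from $\kappa/\alpha\ge\kappa/\eps$ and $\kappa/\alpha\ge\gamma/\sqrt\eps\ge\sqrt a\gamma_\eps/\sqrt\eps$.

\emph{Case 3: Small steps and weak damping, $\alpha<\eps$ and $\gamma<\sqrt a\gamma_\eps$.} Since $\kappa=\gamma\sqrt\alpha$, the first term in the maximum is the largest. Let $\tau=\sqrt{a\alpha}\,\gamma_\eps$. Then $\kappa\le\tau\le\frac12$ and $\lambda\tau\le2\tau^2/\alpha\le1$. We construct $F:\R^4\to\R$ with $F(0)=0$ and with universally bounded derivatives of orders one to three. The method with step size $\tau^2$ applied to $F$ will stay within distance $Cj\tau$ of the origin during $j$ steps. On the convex hull of all its points, $\|\nabla F\|$ will be bounded below by a positive universal constant.

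Given such an $F$, take $f_i(x)=\frac14\psi(4a\eps rF(x/r))$ for all $i$. While the argument of $\psi$ is in $[-1,1]$, the iterates are $r$ times those for $F$, and $\nabla f(x)=a\eps\nabla F(x/r)$. This is true on the convex hull for a number of steps of order at least $1/(\tau\eps r)\ge K\eps^{-1/2}$, as required.

To construct $F$, we prescribe a trajectory that starts along a line and continues along a helix. Let $\eta=\kappa/\tau\le1$ and $\eta'=-\tau^{-1}\log\beta\in[\eta,\eta/\beta]$. The function $A_0(t)=t/\eta-\beta\eta^{-2}(1-e^{-\eta't})$ satisfies
\[
A_0(-\tau)=A_0(0)=0,\qquad A_0(t+\tau)-A_0(t)-\beta[A_0(t)-A_0(t-\tau)]=\tau^2 .
\]
Also, $A_0'(0)\in[0,\tau]$ and $A_0''(t)=\beta(\eta'/\eta)^2e^{-\eta't}$. Fix a smooth $\varphi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Define $A$ by $A=A_0$ on $[-1,6]$ and $A''(t)=(1-\varphi(t-6))A_0''(t)$. Then $A$ is convex, its derivatives of each fixed positive order are universally bounded, and $A'\ge\frac15$ on $[1,\infty)$. For $t\ge0$, set
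\begin{gather*}
Y(t)=\big(A(t),\ \varphi(t-3)(\cos t,\sin t)\big),\qquad\hat Y(t)=Y(t)+\lambda[Y(t)-Y(t-\tau)],\\
G(t)=-\tau^{-2}\big(Y(t+\tau)-Y(t)-\beta[Y(t)-Y(t-\tau)]\big),
\end{gather*}
where the formula for $Y$ is also used on $[-1,0]$. Since $\lambda\tau\le1$ and $\kappa\le\tau$, the functions $\hat Y'$ and $G$ are universally bounded, as are their derivatives of each fixed order. For $t\le5$, the first coordinate of $G$ is $-1$. For $t\ge5$, its radial component is $(1+\beta)(1-\cos\tau)/\tau^2\ge\frac12$. Thus $\|G\|\ge\frac12$ everywhere.

The first coordinate $u$ of $\hat Y$ is nondecreasing and has derivative at least $\frac15$ for $t\ge1$. For $t\le2$, we have $\hat Y=(u,0,0)$ and $G=(-1,0,0)$. We can therefore write $\hat Y=(u,\Gamma(u))$ and $G=(G_1(u),G_2(u))\in\R\times\R^2$. Extended as constants to $u<0$, the functions $\Gamma,G_1,G_2$ are smooth and universally bounded together with their first three derivatives. For $(u,y,w)\in\R\times\R^2\times\R$, define
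\[
F(u,y,w)=\int_0^u\big(G_1+\ip{G_2}{\Gamma'}\big)+B(y,w)\Big[\ip{G_2(u)}{y-\Gamma(u)}+w\|y-\Gamma(u)\|^2\Big].
\]
Here $B$ is a fixed smooth function with compact support that equals one on a sufficiently large ball. The derivative bounds hold, and $\nabla F(\hat Y(t),0)=(G(t),0)$. By induction, the iterate after $j$ steps is $(Y(j\tau),0)$. Finally, let $(u,y,0)$ lie in the convex hull and put $\delta=\|y-\Gamma(u)\|$. Then $\partial_wF=\delta^2$, and comparison with $(u,\Gamma(u),0)$ gives $\|\nabla F\|\ge\frac12-C\delta$. One of these two quantities exceeds a positive universal constant.
\end{proof}

\section{Conclusion and future directions}
For a fixed number of components and a Lipschitz Hessian of the average, $\RRM$ with stable constant parameters has epoch complexity of order $\eps^{-9/4}$. This is exact for a fixed order and holds up to one logarithm for random reshuffling.

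Several questions remain open. For arbitrary changing orders, our upper and lower exponents are $11/4$ and $9/4$. For random reshuffling, we have not determined the optimal dependence on $n$ or the sharp exponent for $\nu<1$. The lower bound does not cover time-varying parameters or parameters outside \eqref{eq:stable}. It would also be useful to obtain these rates from a schedule that does not depend on $\eps$ and retains the iterate convergence proved in \cite{QMM}.

\appendix
\section{Preparatory tools}
The three lemmas in this section are standard. For the first two, compare \cite{MT} and \cite{Hoe}.

\begin{lemma}[Gradient at an average]\label{lem:jensen}
Under \textup{(A.b)}, every convex combination $\bar y=\sum_jt_jy_j$ and every $z\in\R^d$ satisfy
\[
\Big\|\nabla f(\bar y)-\sum\nolimits_jt_j\nabla f(y_j)\Big\|\le\rho\Big(\sum\nolimits_jt_j\|y_j-z\|^2\Big)^{(1+\nu)/2}.
\]
\end{lemma}
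\begin{proof}
Expand $\nabla f(y_j)$ at $\bar y$. The linear terms cancel, and the remainders are at most $\rho\|y_j-\bar y\|^{1+\nu}$. Now use Jensen's inequality and the fact that $z=\bar y$ minimizes the second moment.
\end{proof}

\begin{lemma}[Permutation sums]\label{lem:perm}
Let $a_{pq}\in\R^d$, $p,q\in[n]$, satisfy $\sum_qa_{pq}=0$ for all $p$, and let $\pi$ be uniform. Then $\sum_pa_{p\pi_p}$ has mean zero and second moment at most $\frac2n\sum_{p,q}\|a_{pq}\|^2$.
\end{lemma}
\begin{proof}
The mean is clearly zero, and we may assume $n\ge2$. For $p\ne p'$, we have $\E\ip{a_{p\pi_p}}{a_{p'\pi_{p'}}}=-\frac1{n(n-1)}\sum_q\ip{a_{pq}}{a_{p'q}}$. The second moment therefore equals $\frac1{n-1}\sum_{p,q}\|a_{pq}\|^2-\frac1{n(n-1)}\sum_q\|\sum_pa_{pq}\|^2$.
\end{proof}

\begin{lemma}[Martingale bounds]\label{lem:mart}
Let $\xi^j$ be a finite martingale difference sequence with $\|\xi^j\|\le B$. Let $a^j$ be predictable vectors, let $c_j\in\R$, and let $\mu,t>0$. Each of the inequalities
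\[
\Big|\sum\nolimits_j\ip{a^j}{\xi^j}\Big|\le\mu\sum\nolimits_j\|a^j\|^2+\frac{tB^2}{2\mu},\qquad\Big\|\sum\nolimits_jc_j\xi^j\Big\|^2\le2tB^2\sum\nolimits_jc_j^2
\]
holds with probability at least $1-2e^{-t}$.
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(\pm\eta\sum_j\ip{a^j}{\xi^j}-\frac12\eta^2B^2\sum_j\|a^j\|^2)$ has mean at most one. Markov's inequality with $\eta=2\mu/B^2$ gives the first bound. The second is the Hilbert space case of \cite[Theorem 3.5]{Pin}.
\end{proof}

\section{Key lemmas}\label{app:key}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $k\ge2$, and let $M$ be $m$ times the largest norm of a step $y_i^l-y_{i-1}^l$ with $l\in\{k-1,k\}$ and $i\in[m+1]$. All iterates and query points of these two epochs lie within $2M$ of $x^k$. By \eqref{eq:basic}, $\frac1m\sum_i\|d_i^l\|\le\sqrt{2f(x^k)}+2M$. Consecutive steps differ by $-\kappa(y_i^l-y_{i-1}^l)-\alpha d_i^l$, and the mean step in epoch $k-1$ is $(x^k-x^{k-1})/m$. Hence
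\begin{equation}\label{eq:M}
M\le\|x^k-x^{k-1}\|+2\theta M+2h^2\big(\sqrt{2f(x^k)}+2M\big).
\end{equation}
Unrolling each step of epoch $k$ exactly $m$ times and summing gives
\[
x^{k+1}-x^k=\beta^m(x^k-x^{k-1})-\alpha\sum_{j=0}^{m-1}\beta^j\Big[\sum_{i\le m-j}d_i^k+\sum_{i>m-j}d_i^{k-1}\Big].
\]
For $l\ge1$, define
\[
\xi^l:=-\frac\alpha{1-\theta}\sum_{j=0}^{m-1}\beta^j\sum_{i\le m-j}\Phi_i^l(x^l).
\]
We insert $d_i^l=g^k+\Phi_i^l(x^l)+\cO(M)$ and use $\sum_i\Phi_i^{k-1}=0$. Since $\beta^m=1-\theta+\cO(\theta^2)$, $\sum_j\beta^j=m(1+\cO(\theta))$, and $\theta\le h$, we obtain \eqref{eq:second} with $\|e^k\|\lesssim M+h\|g^k\|$. With $w^k:=(x^k-x^{k-1}-\xi^{k-1})/h$, this is \eqref{eq:rec}.

By \eqref{eq:basic}, $\|\xi^k\|\lesssim h^2\sqrt{f(x^k)}$ and $\|\xi^{k-1}\|\lesssim h^2(\sqrt{f(x^k)}+M)$. Thus \eqref{eq:M} gives $M\lesssim h\|w^k\|+h^2\sqrt{f(x^k)}$, which proves \eqref{eq:err}. The claims under (S.b) follow from the definition of $\xi^k$. Under (S.a), we have $\|\xi^k-\xi^{k-1}\|\lesssim h^2M$. We then include this difference in $e^k$ and replace all $\xi^l$ by zero before defining $w^k$.

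For $k=1$, the initial step is zero, and the argument for \eqref{eq:M}, applied to one epoch, gives $M\lesssim h^2\sqrt{f(x^1)}$. Hence $w^2=\cO(h)$. We set $e^1=0$ and define $w^1=\cO(h)$ by \eqref{eq:rec}.
\end{proof}

Now assume (S.b). We fix an epoch, condition on $\mathcal F_k$, and omit the index $k$. Write $|Z|:=(\E_k\|Z\|^2)^{1/2}$, $\tau:=\sqrt\alpha=h/m$, and $v_i:=(y_i-y_{i-1})/\tau$, so that $v_{i+1}=\beta v_i-\tau d_i$. A superscript $\circ$ marks the run that starts from the same state and uses the exact gradients $g_i^\circ=\nabla f(\hat y_i^\circ)$. This run is $\mathcal F_k$-measurable. Set
\[
\sigma:=\sqrt{f(x)}+hU,\qquad\delta:=h^2\sigma/\sqrt n,\qquad s_i:=\tau\sum_{j<i}\Phi_j(\hat y_j)\quad(i\in[m+1]).
\]

\begin{lemma}[One random epoch]\label{lem:one}\
\begin{enumerate}
\item We have $\|v_i^\circ\|\le2U$ and $h\|g_i^\circ\|\le2U$. The points $\hat y_i^\circ$ and $y^\circ_{m+1}$ lie within $2hU$ of $x$, and $\frac1{2m}\sum_{i=1}^m(\|v_i^\circ\|^2+\|v^\circ_{i+1}\|^2)\ge U^2/64$.
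\item We have $|\hat y_i-\hat y_i^\circ|+|y_{m+1}-y_{m+1}^\circ|\lesssim\delta$ and $\|\E_ky_{m+1}-y^\circ_{m+1}\|\lesssim h^2\delta$.
\item We have $|s_i|\lesssim\delta/h$, $|s_{m+1}|\lesssim h\delta+h^2U/\sqrt n$, and $\|\E_ks_i\|\lesssim h\delta/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V=\max_i\|v_i^\circ\|$. The points in question lie within $hV$ of $x$, so $\|g_i^\circ-g\|\le hV$. Therefore $\|v^\circ_{i+1}-(v_1-i\tau g)\|\le(\theta+h^2)V$. This gives $V\le2U$ and the upper bounds. The trapezoidal rule overestimates integrals of convex functions, and
\[
\int_0^1\|v_1-thg\|^2\,dt\ge\tfrac1{16}(\|v_1\|^2+h^2\|g\|^2)\ge U^2/32 .
\]
The square root of the mean in (a) is thus at least $U/\sqrt{32}-2(\theta+h^2)U\ge U/8$.

(b) The points $\hat y_i$ and $y_{m+1}$ are affine functions of the preceding directions $d_j$, with deterministic coefficients in $[-h^2/m,0]$. Indeed, the coefficient in $\hat y_i$ is $-\alpha(1+\dots+\beta^{i-j-1}+\lambda\beta^{i-j-1})$. Write
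\[
d_j-g_j^\circ=\Phi_j(\hat y_j^\circ)+[\cG_j(\hat y_j)-\cG_j(\hat y_j^\circ)].
\]
For deterministic $t_j\in[0,1]$, Lemma~\ref{lem:perm}, \eqref{eq:basic}, and (a) show that
\begin{equation}\label{eq:noise}
\frac1m\sum\nolimits_jt_j\Phi_j(\hat y_j^\circ)\ \text{ has mean zero and }\ \Big|\frac1m\sum\nolimits_jt_j\Phi_j(\hat y_j^\circ)\Big|\lesssim\frac\sigma{\sqrt n}.
\end{equation}
Each deviation in (b) is therefore bounded by $C\delta+h^2\max_j|\hat y_j-\hat y_j^\circ|$, and the norm of its mean by the second term alone. Absorbing this term proves (b).

(c) By \eqref{eq:noise} and (b), $|s_i|\lesssim h\sigma/\sqrt n+h\delta\lesssim\delta/h$. Since $\sum_j\Phi_j(x)=0$,
\[
s_{m+1}=\tau\sum\nolimits_j[\Phi_j(\hat y_j)-\Phi_j(\hat y_j^\circ)]+\tau\sum\nolimits_j[\Phi_j(\hat y_j^\circ)-\Phi_j(x)].
\]
Part (b) bounds the first sum by $Ch\delta$, and Lemma~\ref{lem:perm} bounds the second by $Ch^2U/\sqrt n$.

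For the mean, fix a position $p$ in batch $i$, and let $\pi^{(q)}$ be $\pi$ with the positions $p$ and $q$ exchanged. As $\pi^{(q)}$ is uniform,
\[
\E_k\phi_{\pi_p}(\hat y_i)=\frac1n\sum_{q=1}^n\E_k\big[\nabla f_{\pi_p}(\hat y_i(\pi))-\nabla f_{\pi_p}(\hat y_i(\pi^{(q)}))\big].
\]
The two query points agree unless $q$ belongs to a batch $j<i$. In that case, the batches before step $i$ differ in a single component. The coefficient bound from (b) shows that $D:=\max_{l\le i}\|\hat y_l(\pi)-\hat y_l(\pi^{(q)})\|$ satisfies
\[
D\le\frac{h^2}{mb}\|(\phi_{\pi_p}-\phi_{\pi_q})(\hat y_j(\pi))\|+h^2D .
\]
By \eqref{eq:basic}, (a), and (b), we get $\E_kD\lesssim h^2\sigma/n$. Hence $\|\E_k\Phi_i(\hat y_i)\|\lesssim\delta/\sqrt n$, and summation finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}
\begin{proof}
(a) We omit the index $k$ and mark $k+1$ by a plus sign. Let $Z:=h^2X+h^6f(x)+\|\xi\|^2$. Lemma~\ref{lem:epoch} gives $\|w^+-w\|^2+\|x^+-x\|^2\lesssim Z$. Using $\|g^+-\nabla f(x+\xi)\|\le h\|w^+\|$, we obtain
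\begin{align*}
f(x^+)-f(x)&\le h\ip gw+\ip g\xi+CZ,\\
\tfrac12\|w^+\|^2-\tfrac12\|w\|^2&\le-\theta\|w\|^2-h\ip{g+e}w-\gamma\ip w\xi+CZ,\\
\ip{g^+}{w^+}-\ip gw&\le-\ip g{\theta w+hg+he+\gamma\xi}+\ip{\nabla f(x+\xi)-g}w+h\|w\|^2+CZ .
\end{align*}
Add the first two lines and $\gamma/4$ times the third. The explicit quadratic terms in $(g,w)$ sum to at most
\[
-\theta\big(\tfrac34\|w\|^2+\tfrac14\|g\|^2-\tfrac14\|g\|\|w\|\big)\le-\tfrac\theta8X,
\]
and the explicit terms containing $\xi$ sum to $M_k$. The terms containing $e$ are $\cO(h^2X+h^3\sqrt{f(x)X})$. The claim follows from $h^2\le c_0\theta$ and Young's inequality.

(b) We use the notation of Lemma~\ref{lem:one}. Let $g_i:=\nabla f(\hat y_i)$ and introduce the corrected velocities $q_i:=v_i+s_i$. Then $q_1=v_1$ and
\[
q_{i+1}=\beta q_i+\kappa s_i-\tau g_i .
\]
Comparison with the exact run gives $|q_i-v_i^\circ|\lesssim\theta\delta/h+h\delta\lesssim\delta$. Smoothness and $\|\hat y_i-y_i\|\le\tau\|v_i\|$ imply
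\[
f(y_{i+1})-f(y_i)\le\tau\ip{g_i}{q_{i+1}-s_{i+1}}+\alpha(\|v_i\|^2+\|v_{i+1}\|^2).
\]
Set $E_i:=f(y_i)+\frac12\|q_i\|^2$. Substituting the recursion for $q_{i+1}$ into $\tau\ip{g_i}{q_{i+1}}$ yields
\[
E_{i+1}-E_i\le-\tfrac\kappa2(\|q_i\|^2+\|q_{i+1}\|^2)+\kappa\ip{s_i}{q_{i+1}}-\tau\ip{g_i}{s_{i+1}}+\alpha(\|v_i\|^2+\|v_{i+1}\|^2).
\]
We sum over $i\in[m]$, take $\E_k$, and bound each term with Lemma~\ref{lem:one}.

Since $\|q_i\|^2\ge\frac12\|v_i^\circ\|^2-\|q_i-v_i^\circ\|^2$, the first term contributes at most $-\theta U^2/128+C\delta^2$. For the inner products, we have
\begin{align*}
\E_k\ip{s_i}{q_{i+1}}&\le\|v_{i+1}^\circ\|\|\E_ks_i\|+|s_i|\,|q_{i+1}-v^\circ_{i+1}|\lesssim hU\delta/\sqrt n+\delta^2/h,\\
-\E_k\ip{g_i}{s_{i+1}}&\le\|g_i^\circ\|\|\E_ks_{i+1}\|+|s_{i+1}|\,|g_i-g_i^\circ|\lesssim U\delta/\sqrt n+\delta^2/h .
\end{align*}
Because $m\kappa\le m\tau=h$, they contribute at most $C(hU\delta/\sqrt n+\delta^2)$. Since $|v_i|\lesssim U+\delta/h$, the last term contributes at most $C(h^2U^2/m+\delta^2)$. Finally, $E_1=\mathcal E_k$ and
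\[
\E_k[\mathcal E_{k+1}-E_{m+1}]=\E_k\big[\tfrac12\|s_{m+1}\|^2-\ip{q_{m+1}}{s_{m+1}}\big]\le C\big(hU\delta/\sqrt n+\delta^2+h^4U^2/n\big).
\]
We have $hU\delta/\sqrt n\le\delta^2+h^2U^2/n$ and $\delta^2\le2h^4(f(x)+h^2U^2)/n$. All error terms together are thus at most $C(h^4f(x)/n+h^2U^2/m)$. The claim follows from $h^2/m\le c_0\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:calm}}\label{app:calm}
\begin{proof}
We apply Lemma~\ref{lem:mart} to $\xi^j\mathbf 1_{\{j<k_*\}}$ with $B=Ch^2$ and $t=7\Lambda$, and take a union bound over the $\cO(T^2)$ intervals in $[1,2T]$. With probability at least $1-\eps$,
\begin{equation}\label{eq:event}
\|\Av_k[\xi]\|^2\lesssim\Lambda\omega h^4\quad(k<k_*),\qquad\Big|\sum_{j=k}^{l-1}\ip{a^j}{\xi^j}\Big|\le\mu\sum_{j=k}^{l-1}\|a^j\|^2+\frac{C\Lambda h^4}\mu\quad(2\le k\le l\le k_*)
\end{equation}
for each of the following three choices:
\begin{itemize}[itemsep=0pt]
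\item[(i)] $a^j=(1-\frac{\gamma^2}4)g^j-\gamma w^j+\frac\gamma4\nabla^2f(x^j)w^j$ and $\mu=\theta/96$;
\item[(ii)] $a^j=p^j$ and $\mu=S\theta/8$;
\item[(iii)] $a^j=w^j-S\gamma p^j$ and $\mu=h$.
\end{itemize}
The rest of the proof is deterministic. It uses \eqref{eq:scales} and \eqref{eq:stopped} throughout.

\emph{Step 1: Part} (a). For the choice (i), $\|a^j\|^2\le3X_j$ and $M_j=\ip{a^j}{\xi^j}+\cO(h^4)$ by (A.b). Sum Proposition~\ref{prop:descent}(a) and use \eqref{eq:event} and $h^2\le\theta$.

\emph{Step 2: Bounds on a calm block $I$.} From $p^k=\Av_k[w]+\Av_{k-1}[\xi]/h$, we get
\[
\|p^k\|^2\lesssim\Av_k[X]+\Lambda\omega h^2\lesssim\Av_k[X]+P/\Lambda\qquad(k\le k_*).
\]
The weights of the filter and of the twice applied filter are $\omega(1-\omega)^j$ and $\omega^2(j+1)(1-\omega)^j$. Both are at most $\omega$. Since $\omega W\ge\Lambda\gamma^{-1/3}$, their total mass on $j\ge W$ vanishes faster than any power of $\eps$. The sum of $X_k$ over $I$ and its predecessor is at most $2P/\theta$. Consequently,
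\begin{equation}\label{eq:calm}
\Av_k[X]+\|p^k\|^2+Q_k\lesssim\frac{\omega P}\theta=\frac{\gamma^4}S\quad(k\in I),\qquad\frac1W\sum_{k\in I}(X_k+\|p^k\|^2)\lesssim\frac P\Lambda .
\end{equation}
Let $V_k:=\omega\sum_{j\ge0}(1-\omega)^j\|x^{k-j}-u^k\|^2$. Taking the second moment about $u^{k-1}$ and using $x^k-u^{k-1}=Sp^k$, we find $V_k\le(1-\omega)V_{k-1}+\omega S^2\|p^k\|^2$. Hence $V_k\le S^2Q_k$. For $k\in I$, Lemma~\ref{lem:jensen} and \eqref{eq:calm} give
\[
\|\Av_k[g]-\nabla f(u^k)\|^2\lesssim S^4Q_k^2\lesssim S^3\gamma^4Q_k=\gamma^2Q_k/\Lambda .
\]
The other two parts of $\zeta^k$ have squared norms $\cO(h^2\gamma^4/S+h^4)$ and $\cO(\Lambda\omega^3)$. Both are $\cO(\gamma^8/\Lambda)$. This proves the bound on $\zeta^k$ in (b).

\emph{Step 3: The remaining claims in} (b). Summing $Q_j=(1-\omega)Q_{j-1}+\omega\|p^j\|^2$ gives $\sum_{j=k}^{l-1}Q_j\le\sum_{j=k}^{l-1}\|p^j\|^2+Q_k/\omega$, and $Q_k/\omega\lesssim P/\theta$. Next, we insert \eqref{eq:filt} into
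\[
f(u^{j+1})-f(u^j)\le h\ip{\nabla f(u^j)}{p^{j+1}}+\tfrac{h^2}2\|p^{j+1}\|^2
\]
and use $2\ip{p^j+\xi^j/S}{p^{j+1}}\le\|p^j+\xi^j/S\|^2+\|p^{j+1}\|^2$. This yields
\begin{align*}
\cH_{j+1}-\cH_j&\le-\frac\theta2\|p^j\|^2-\frac{\theta-h^2}2\|p^{j+1}\|^2+h\|\zeta^j\|\|p^{j+1}\|+\frac{1-\theta}S\ip{p^j}{\xi^j}+\frac{\|\xi^j\|^2}{2S^2}\\
&\le-\frac\theta2\|p^j\|^2+\frac{C\theta}\Lambda(Q_j+\gamma^6)+\frac{1-\theta}S\ip{p^j}{\xi^j}.
\end{align*}
The second line uses Young's inequality, $h^2/\theta=\theta/\gamma^2$, and $h^4/S^2\le h^2\omega^3/\theta$. By \eqref{eq:event} with choice (ii), the last terms sum to at most $\frac\theta8\sum_j\|p^j\|^2+CP/\Lambda$. For large $\Lambda$, the sum of the $Q_j$ is absorbed, and (b) follows.

\emph{Step 4: Part} (c). By \eqref{eq:calm}, there are indices $k_1$ in the first third and $k_2$ in the last third of $I$ at which $Z_k:=X_k+\|p^k\|^2+P/\Lambda$ is $\cO(P/\Lambda)$. The mean of $Z_k$ over $[k_1,k_2)$ is also $\cO(P/\Lambda)$. It suffices to prove the same for the absolute value of the mean of $\cR_k-\cH_k$.

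We have $x^k-u^k=(1-\omega)Sp^k$ and $S^3\|p^k\|\lesssim S^{5/2}\gamma^2\le1$. The trapezoidal rule has a cubic error under (A.b), and so
\begin{equation}\label{eq:trap}
\cR_k-\cH_k=\tfrac12(1-\omega)S\ip{g^k+\nabla f(u^k)}{p^k}+\cO(Z_k).
\end{equation}
The definition of $p^k$ gives $p^{k+1}-p^k=\omega(w^{k+1}+\xi^k/h-p^k)$. Comparing this with \eqref{eq:filt}, we find
\[
S\nabla f(u^k)=(1-S\gamma)p^k-w^{k+1}-S\zeta^k-\gamma\xi^k .
\]
Here $\|w^{k+1}\|^2\lesssim X_k+h^4$, and $S^2\|\zeta^k\|^2\lesssim P/\Lambda$ by Step 2. Hence $S\ip{\nabla f(u^k)}{p^k}=\cO(Z_k)$.

For the other inner product, let $\Pi_k:=\ip{w^k}{p^k}/\omega$. By \eqref{eq:rec},
\begin{align*}
\Pi_{k+1}-\Pi_k={}&-S\ip{g^k}{p^k}+\tfrac1h\ip{w^k-S\gamma p^k}{\xi^k}\\
&-S\ip{\gamma w^k+e^k}{p^k}+\ip{w^{k+1}}{w^{k+1}-p^k}+\tfrac1h\ip{w^{k+1}-w^k}{\xi^k}.
\end{align*}
The second line is $\cO(Z_k)$, because $S\gamma\le1$, $S^2h\le1$, $h^3\le P/\Lambda$, and $\|w^{k+1}-w^k\|\lesssim h\sqrt{X_k}+h^2$. We average over $[k_1,k_2)$. The left side telescopes to $\cO(P/(\Lambda\omega W))$. By \eqref{eq:event} with choice (iii), the martingale term has mean $\cO(P/\Lambda+\Lambda h^2/W)=\cO(P/\Lambda)$. The mean of $S\ip{g^k}{p^k}$ is therefore $\cO(P/\Lambda)$, and \eqref{eq:trap} completes the proof.
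\end{proof}

\end{document}
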